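# A SHORT CONVERGENCE PROOF FOR THE NONMONOTONE MEMORY GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Narushima (2007) proved that a nonmonotone memory gradient method satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ if the smooth objective $f$ is bounded below and its gradient is Lipschitz continuous near the initial level set. We give a short, self-contained proof of this theorem. One inequality yields both estimates needed for the search direction, and the nonmonotonicity is handled by passing to the upper limit of the function values. The length $M(k)$ of the line search memory may be unbounded, provided that $k-M(k)\to\infty$.

**Keywords:** Nonlinear programming, memory gradient method, nonmonotone line search, global convergence.

## 1. Introduction

Let $f:\mathbf{R}^n\to\mathbf{R}$ be continuously differentiable with gradient $g$. This note concerns iterations

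$$x_{k+1}=x_k+\alpha_kd_k \tag{1.1}$$

for minimizing $f$ without constraints. We write $f_k=f(x_k)$ and $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

Memory gradient methods go back to Miele and Cantrell [9] and Cragg and Levy [2]. They add a combination of the last $m$ directions to a multiple of the negative gradient:

$$d_k=-\gamma_kg_k+w_k,\qquad w_k=\frac1m\sum_{i=1}^m\beta_{ki}d_{k-i}. \tag{1.2}$$

Here $\gamma_k\ge\underline{\gamma}$ for a constant $\underline\gamma>0$, and $d_j=0$ for $j<0$. Narushima and Yabe [11] found coefficients $\beta_{ki}$ that always give descent. Narushima [10] combined them with the following line search of Grippo, Lampariello and Lucidi [7]. Fix $\lambda_1>0$, $0<\lambda_3\le\lambda_4<1$ and $0<\delta<1$. For integers $0\le M(k)\le k$, put

$$R_k=\max_{0\le j\le M(k)}f_{k-j}.$$

**Algorithm 1.1 (Nonmonotone Line Search)**

*Step 0.* Take a trial step $\alpha\ge\lambda_1$.

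*Step 1.* Return $\alpha_k=\alpha$ if

$$f(x_k+\alpha d_k)\le R_k+\delta\alpha g_k^Td_k. \tag{1.3}$$

*Step 2.* Otherwise, multiply $\alpha$ by a number in $[\lambda_3,\lambda_4]$ and repeat Step 1.

The main result of [10], Theorem 3.1 there, is that $\liminf_{k\to\infty}\|g_k\|=0$ under Assumption 3.1 below. Its proof quotes a sufficient descent lemma from [11] and derives an angle condition by expanding $\|d_k\|^2/(g_k^Td_k)^2$. Following [7], it then shows that $R_k$ is nonincreasing and tracks an index $l(k)$ attaining the maximum, together with the nested index $l(l(k)-1)$. A subsequence of vanishing step sizes finally leads to a contradiction.

Other analyses of (1.3) are available. The closest to our setting is that of Dai [3], who compares the maxima over successive blocks of iterations. Cartis, Sampaio and Toint [1] follow a chain of maximizing indices to obtain complexity bounds. Grapiglia and Sachs [6] give a simple argument based on $R_k-f_k\to0$, which they apply to (1.3) when the level set and the ratios $\|d_k\|/\|g_k\|$ are bounded. That limit can fail in the present setting (Remark 3.1). In recent work on related rules, Liu, Mordukhovich and Shen [8] use the nested indices, while Ding, Tran and Vicente [4] construct a merit function from shifted function values.

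Our proof needs no monotonicity of $R_k$, maximizing indices, blocks or merit function. It uses only the fact that $R_k$ is at most the supremum of a tail of $\{f_k\}$. The two estimates for the direction are proved together, by the triangle and Cauchy–Schwarz inequalities.

Several ingredients come from earlier work. Inequality (2.4) below is implicit in the proof of [10, Lemma 3.1], where it is reached after sufficient descent has been invoked. The step size estimate is the usual one for backtracking, proved by a variant of the crossing argument for the existence of Wolfe steps [13]. Taking upper limits is a familiar device for inequalities with delays, and $k-M(k)\to\infty$ is the standard delay condition for totally asynchronous iterations; see Feyzmahdavian and Johansson [5]. Our contribution is the short proof obtained by combining them.

Section 2 describes the method and estimates its direction. Section 3 proves the main theorem and then, as a supplement, recovers the two results of [10] for a restricted choice of parameters.

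## 2. The Nonmonotone Memory Gradient Method

Choose numbers $\psi_{ki}$ such that

$$g_k^Td_{k-i}+\|g_k\|\|d_{k-i}\|\le\gamma_k\psi_{ki}\qquad(i=1,\dots,m). \tag{2.1}$$

They are nonnegative by the Cauchy–Schwarz inequality. Set

$$\beta_{ki}=\begin{cases}\|g_k\|^2/\psi_{ki}&\text{if }\psi_{ki}>0,\\ 0&\text{if }\psi_{ki}=0.\end{cases} \tag{2.2}$$

We abbreviate $q_k=-g_k^Td_k$.

**Lemma 2.1** *If $d_k$ is given by (1.2), (2.1) and (2.2), then*

$$\gamma_k\|g_k\|^2\le2q_k\qquad\text{and}\qquad\|g_k\|\|d_k\|\le3q_k. \tag{2.3}$$

*Proof.* Multiply (2.1) by $\beta_{ki}\ge0$ and average over $i$. The triangle inequality and $\beta_{ki}\psi_{ki}\le\|g_k\|^2$ give

$$\|g_k\|\|w_k\|\le\gamma_k\|g_k\|^2-g_k^Tw_k=q_k. \tag{2.4}$$

Hence $\gamma_k\|g_k\|^2=q_k+g_k^Tw_k\le2q_k$, and $\|g_k\|\|d_k\|\le\gamma_k\|g_k\|^2+\|g_k\|\|w_k\|\le3q_k$. □

**Algorithm 2.1 (Nonmonotone Memory Gradient Method)**

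Starting from $x_0\in\mathbf{R}^n$, carry out the following steps for $k=0,1,\dots$, as long as $g_k\ne0$.

*Step 1.* Choose $\gamma_k\ge\underline\gamma$ and $\psi_{ki}$ satisfying (2.1), and form $d_k$ by (2.2) and (1.2).

*Step 2.* Obtain $\alpha_k$ from Algorithm 1.1 and $x_{k+1}$ from (1.1).

The algorithm of [10] is a special case. There, (2.1) is strict for $i=1$, the $\gamma_k$ and the initial trial steps are bounded above, $M(0)=0$, and $M(k)\le\min\{M(k-1)+1,\bar M\}$ for a constant $\bar M$. In particular, $k-M(k)\to\infty$.

## 3. Convergence Analysis

As in [10], we suppose that the algorithm does not stop at a stationary point, so that $g_k\neq0$ for every iterate. Then $q_k>0$ and $d_k\ne0$ by (2.3). The following conditions are implied by Assumption 3.1 of [10].

**Assumption 3.1**

(A1) *The function $f$ is bounded below.*

(A2) *There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in the level set $\mathcal L=\{x:f(x)\le f_0\}$.*

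**Lemma 3.1** *Under (A2), every line search in Algorithm 2.1 terminates, all iterates lie in $\mathcal L$, and*

$$c\|g_k\|^2\le R_k-f_{k+1},\qquad\text{where}\quad c=\delta\min\left\{\frac{\lambda_1\underline\gamma}{2},\ \frac{\lambda_3(1-\delta)}{9L}\right\}. \tag{3.1}$$

*Proof.* Assume inductively that $x_0,\dots,x_k\in\mathcal L$, and put

$$h(t)=f(x_k+td_k)-f_k+\delta tq_k.$$

If a trial step $\alpha$ is rejected, then $h(\alpha)>0=h(0)$, because $R_k\ge f_k$. Let $t$ be the largest zero of $h$ in $[0,\alpha]$. Then $x_k+td_k\in\mathcal L$ and $h>0$ on $(t,\alpha]$, so

$$0\le h'(t)=\bigl(g(x_k+td_k)-g_k\bigr)^Td_k-(1-\delta)q_k\le L\alpha\|d_k\|^2-(1-\delta)q_k.$$

By (2.3), every rejected step therefore satisfies

$$\alpha q_k\ge\frac{(1-\delta)q_k^2}{L\|d_k\|^2}\ge\frac{1-\delta}{9L}\|g_k\|^2. \tag{3.2}$$

Since the trial steps shrink geometrically, the search terminates. The accepted step is at least $\lambda_1$, or at least $\lambda_3$ times a rejected step. Using (2.3) in the first case and (3.2) in the second, we get $\delta\alpha_kq_k\ge c\|g_k\|^2$. Now (1.3) gives (3.1), and $f_{k+1}\le R_k\le f_0$ completes the induction. □

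The following theorem contains the main theorem of [10].

**Theorem 3.1** *If Assumption 3.1 holds and $k-M(k)\to\infty$, then the iterates of Algorithm 2.1 satisfy*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* The sequence $\{f_k\}$ is bounded by (A1) and Lemma 3.1, so $\bar f=\limsup_{k\to\infty}f_k$ is finite. Along a subsequence on which $f_{k+1}\to\bar f$, inequality (3.1) gives

$$c\|g_k\|^2\le\sup_{j\ge k-M(k)}f_j-f_{k+1}\longrightarrow\bar f-\bar f=0.\qquad\square$$

This finishes the proof of the main result. The choice $M(k)\equiv0$ covers the Armijo line search. The remainder of this section is supplementary.

**Remark 3.1** Even under all the parameter conditions of [10] listed in Section 2, the lower limit cannot be replaced by a limit. Let $n=m=1$. Put $(a_k,b_k)=(2^{-k},1/2)$ for even $k$ and $(a_k,b_k)=(-1,2^{-k})$ for odd $k$. Take a smooth function $\chi$ that is supported in $(-1/2,1/2)$ and equals $1$ near $0$, and define

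$$f(x)=\sum_{k\ge0}\bigl(a_k-b_k(x-k)\bigr)\chi(x-k).$$

Both $f$ and $f''$ are bounded, $f(k)=a_k$, and $g(k)=-b_k$. Use $x_0=0$, $\gamma_0=2$, unit initial trial steps and $M(k)=\min\{k,1\}$. For $k\ge1$, take $\gamma_k=1$ and $\psi_{k1}=b_k^2/(1-b_k)$.

By induction, $x_k=k$ and $d_k=1$. Indeed, for $k\ge1$ the left side of (2.1) is zero and $\beta_{k1}=1-b_k$. The unit step is accepted because (1.3) reads $-1\le2^{-k}-\delta/2$ for even $k$, and $2^{-k-1}\le(2-\delta)2^{-k}$ for odd $k$. Thus $|g_k|=1/2$ for all even $k$, and $R_k-f_k>1$ for all odd $k$.

Theorems 3.2 and 3.3 of [10] reach stronger conclusions by restricting the parameters as follows.

**Assumption 3.2** *There are constants $\hat\gamma$, $\lambda_2$, $\nu>-1$ and an integer $\bar M$ such that, for all $k$, we have $\gamma_k\le\hat\gamma$, $M(k)\le\bar M$, the initial trial step is at most $\lambda_2$, and*

$$\max\{g_k^Td_{k-i},\ \nu\|g_k\|\|d_{k-i}\|\}+\|g_k\|\|d_{k-i}\|\le\gamma_k\psi_{ki}\qquad(i=1,\dots,m). \tag{3.3}$$

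Both results follow from (3.1) and a gradient growth estimate used by Dai [3]. Multiplying (3.3) by $\beta_{ki}$ and averaging gives $(1+\nu)\|w_k\|\le\hat\gamma\|g_k\|$. Hence, under (A2),

$$\|g_{k+1}\|\le\|g_k\|+L\lambda_2\|d_k\|\le K\|g_k\|,\qquad K=1+L\lambda_2\hat\gamma\,\frac{2+\nu}{1+\nu}. \tag{3.4}$$

**Theorem 3.2** *Under Assumptions 3.1 and 3.2, the iterates of Algorithm 2.1 satisfy $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (3.1) and induction, the maximum of any $\bar M+1$ consecutive function values bounds all later ones. It is therefore at least $\bar f=\limsup_{k\to\infty} f_k$. For $k\ge2\bar M$, we can thus choose $j\in\{k-\bar M,\dots,k\}$ with $f_{j+1}\ge\bar f$. By (3.4) and (3.1),

$$c\|g_k\|^2\le K^{2\bar M}c\|g_j\|^2\le K^{2\bar M}\Bigl(\sup_{i\ge k-2\bar M}f_i-\bar f\Bigr)\longrightarrow0.\qquad\square$$

**Theorem 3.3** *Let Assumption 3.2 hold, and suppose that there are $\eta_1,\eta_2>0$ with*

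$$\eta_1\|x-y\|^2\le(x-y)^T\bigl(g(x)-g(y)\bigr)\le\eta_2\|x-y\|^2\qquad(x,y\in\mathbf{R}^n).$$

*Then the iterates of Algorithm 2.1 converge R-linearly to the unique minimizer $x^*$ of $f$.*

*Proof.* We use standard facts about such functions [12, Section 2.1]: the gradient is Lipschitz continuous with constant $\eta_2$, a unique minimizer $x^*$ exists, and

$$\frac{\eta_1}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2\eta_1}. \tag{3.5}$$

In particular, Assumption 3.1 holds. Put $e_k=f_k-f(x^*)$, and define $\rho\in(0,1)$ by $\rho^{-(\bar M+1)}=1+2c\eta_1/K^2$. From (3.5), (3.4) and (3.1),

$$\rho^{-(\bar M+1)}e_{k+1}\le e_{k+1}+c\|g_k\|^2\le\max_{0\le j\le M(k)}e_{k-j}.$$

The usual induction for bounded delays (cf. [5]) now applies: if $e_j\le\rho^je_0$ for all $j\le k$, then $e_{k+1}\le\rho^{\bar M+1}\rho^{k-\bar M}e_0=\rho^{k+1}e_0$. By (3.5), $\|x_k-x^*\|^2\le2\rho^ke_0/\eta_1$ for all $k$. □

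## 4. Conclusion

For an objective that is bounded below and has a Lipschitz continuous gradient on the initial level set, Narushima's global convergence theorem follows from inequality (2.4), a backtracking estimate and one passage to the upper limit. This argument needs no upper bounds on the sizing parameters or the initial trial steps, and it allows any memory lengths $0\le M(k)\le k$ with $k-M(k)\to\infty$. It uses the direction only through (2.3), so it applies, with other constants, to any directions satisfying uniform sufficient descent and angle conditions.

## References

[1] C. Cartis, Ph.R. Sampaio, and Ph.L. Toint: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. *Optimization*, **64** (2015), 1349–1361.

[2] E.E. Cragg and A.V. Levy: Study on a supermemory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, **4** (1969), 191–205.

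[3] Y.H. Dai: On the nonmonotone line search. *Journal of Optimization Theory and Applications*, **112** (2002), 315–330.

[4] A. Ding, T.H. Tran, and L.N. Vicente: Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567 (2026).

[5] H.R. Feyzmahdavian and M. Johansson: Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522 (2021).

[6] G.N. Grapiglia and E.W. Sachs: A generalized worst-case complexity analysis for non-monotone line searches. *Numerical Algorithms*, **87** (2021), 779–796.

[7] L. Grippo, F. Lampariello, and S. Lucidi: A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, **23** (1986), 707–716.

[8] P. Liu, B. Mordukhovich, and H. Shen: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320 (2026).

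[9] A. Miele and J.W. Cantrell: Study on a memory gradient method for the minimization of functions. *Journal of Optimization Theory and Applications*, **3** (1969), 459–470.

[10] Y. Narushima: A nonmonotone memory gradient method for unconstrained optimization. *Journal of the Operations Research Society of Japan*, **50** (2007), 31–45.

[11] Y. Narushima and H. Yabe: Global convergence of a memory gradient method for unconstrained optimization. *Computational Optimization and Applications*, **35** (2006), 325–346.

[12] Yu. Nesterov: *Introductory Lectures on Convex Optimization: A Basic Course* (Kluwer, Boston, 2004).

[13] J. Nocedal and S.J. Wright: *Numerical Optimization* (Springer, New York, 1999).
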